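\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bF}{\overline{F}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Sharp Conditions for Optimal Dividend Barriers and Bands\\
in Risk Models with Surplus-Dependent Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize dividends, discounted at rate $q>0$ and net of a penalty at ruin, in a
compound Poisson model whose premium rate $p$ depends on the surplus. The claims have a
density $f$ and a finite mean, and $p(x)-qx\to-\infty$. For log-convex $f$ and $p'\le q$,
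a barrier strategy is optimal for all claim intensities and all constant penalties if and
only if $(q-p')/f$ is nondecreasing. A barrier is also optimal, for all intensities and
constant penalties, when $p$ is concave with $p'\le q$ and the claim tail is log-convex,
and neither of these two classes can be enlarged. For such claims and penalties, if
$p'\le q$ and $p$ is concave on each of $n$ intervals covering the half-line, then a band
strategy with at most $n$ barriers is optimal. This bound is attained. An explicit example
disproves two sufficient conditions stated by Marciniak and Palmowski.

\medskip\noindent
\textbf{Keywords} optimal dividends $\star$ surplus-dependent premium $\star$ barrier
strategy $\star$ band strategy $\star$ log-convexity $\star$ Gerber-Shiu function

\noindent
\textbf{Mathematics Subject Classification} 93E20, 91G05, 45D05
\end{abstract}

\section{Introduction}

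De Finetti \cite{dF} asked how an insurer should distribute its surplus in order to
maximize the expected discounted dividends paid before ruin. The simplest rule is a
barrier strategy, which pays out everything above a fixed level. In the Cram\'er-Lundberg
model several bands may be needed instead (Azcue and Muler \cite{AM}), so one looks for
conditions on the data under which a barrier suffices. For spectrally negative L\'evy
processes, Loeffen \cite{Loe} showed that a completely monotone jump density is enough.
Kyprianou et al.\ \cite{KRS} weakened this to a log-convex density, and Loeffen and Renaud
\cite{LR} to a log-convex tail, allowing also an affine penalty. Avram et al.\ \cite{APP}
treated general penalties and several bands, and Mata and Renaud \cite{MR} a
level-dependent bankruptcy rate. Recently, barrier optimality has been characterized for
renewal models with constant premium and nondecreasing claim hazard rate (Miao
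\cite{Miao}) and for diffusions \cite{Diff}.

Less is known when the premium rate $p$ depends on the surplus. For models with interest,
Albrecher and Thonhauser \cite{AT} and Zhu \cite{Zhu} proved that band strategies are
optimal, and in \cite{AT} a barrier is shown to be optimal for exponential claims. Feng et
al.\ \cite[Thm.~3.7]{FVZZ} allowed a general $p\in C^2$. For exponential claims of rate
$\mu$, discount rate $q$ and no penalty, they proved that a barrier is optimal if
$\sup(p''+\mu p'-\mu q)<0$. Marciniak and Palmowski \cite{MP} considered general claims and
penalties. Their Theorem 4.3 says that the candidate barrier is optimal exactly when its
value function satisfies the Hamilton-Jacobi-Bellman (HJB) inequality above the barrier.
They note that this can be hard to check, and they leave several bands open. They also
state two explicit sufficient conditions, Theorems 4.5 and 4.6, but both fail in the
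example of Section \ref{sec:counter}.

In this paper we give conditions on $p$ and the claim density $f$ themselves, under the
standing assumption $p(x)-qx\to-\infty$. For every log-convex $f$ and every $p$ with
$p'\le q$, a barrier is optimal for all claim intensities and constant penalties exactly
when $(q-p')/f$ is nondecreasing (Theorem \ref{thm:premium}). The condition of \cite{FVZZ}
is a strict form of this one for exponential $f$. We extend the compound Poisson case of
\cite{LR} to concave premiums with $p'\le q$, and show that both the class of premiums and
the class of claims are then maximal (Theorem \ref{thm:classes}). Sufficiency comes from a
more general result, which bounds the number of optimal barriers by the number of
intervals on which an explicit function is concave in a suitable scale (Theorem
\ref{thm:bands}). Necessity comes from the fact that an optimal barrier cannot jump while
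the data vary continuously. It always refers to a family of problems, and not to a single
choice of parameters.

Section \ref{sec:model} describes the model and Section \ref{sec:pre} reduces it to a
Volterra equation. The results are stated in Section \ref{sec:main}, illustrated in Section
\ref{sec:ex} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Claims arrive according to a Poisson process $N$ of intensity $\lambda>0$. Their sizes
$C_1,C_2,\dots$ are positive, i.i.d.\ and independent of $N$, with distribution function
$F$, tail $\bF=1-F$, density $f$ and finite mean. The discount rate $q>0$ is fixed. A
\emph{premium function} is a locally absolutely continuous $p:[0,\infty)\to(0,\infty)$ with
\begin{equation}\label{growth}
\gamma(x):=p(x)-qx\longrightarrow-\infty\qquad\text{as }x\to\infty .
\end{equation}
This holds whenever $\limsup_{x\to\infty}p(x)/x<q$. We assume neither monotonicity of $p$
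nor a net profit condition. Statements about the shape of $f$ or $p'$ refer to suitable
versions of these densities, and log-convex functions are strictly positive on
$(0,\infty)$.

A strategy $\pi$ consists of right-continuous processes $L$ and $X$, adapted to the
filtration of the claims, such that $L$ is nondecreasing, $L_{0-}=0$ and
\[
X_t=x+\int_0^tp(X_s)\,ds-\sum_{i=1}^{N(t)}C_i-L_t ,\qquad t\le T .
\]
Here the ruin time $T$ is the first time at which a claim exceeds the current surplus.
Dividends may not cause ruin: we require $X_t\ge0$ for $t<T$, and $\Delta L_T=0$.

A \emph{penalty} is a Borel function $w:(-\infty,0)\to(-\infty,0]$ for which
\[
\omega(x):=\int_x^\infty w(x-y)f(y)\,dy
\]
is finite and continuous on $[0,\infty)$. We write $\cW$ for the class of nondecreasing
$1$-Lipschitz penalties. Its members are $w(-y)=-P-\int_0^y\theta(s)\,ds$ with $P\ge0$ and
$0\le\theta\le1$, and for them
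\begin{equation}\label{omega}
\omega(x)=-P\bF(x)-\int_0^\infty\theta(s)\bF(x+s)\,ds .
\end{equation}
The value of a strategy and the value function are
\[
v_\pi(x):=\E_x\Big[\int_{[0,T)}e^{-qt}\,dL_t+e^{-qT}w(X_T)\I_{\{T<\infty\}}\Big],
\qquad v(x):=\sup_\pi v_\pi(x).
\]
A strategy is \emph{optimal} if $v_\pi(x)=v(x)$ for all $x\ge0$.

A \emph{band strategy with $n$ barriers} is given by levels
\[
0=c_1\le a_1<c_2\le a_2<\dots<c_n\le a_n<c_{n+1}=\infty .
\]
It pays nothing on $\cC:=\bigcup_j[c_j,a_j)$, pays the incoming premium at each $a_j$, and
pays the lump sum $x-a_j$ at $x\in(a_j,c_{j+1})$. For $n=1$ and $a_1=a$ we obtain the
barrier strategy $\pi_a$, with value $v_a$. We call $a$ an \emph{optimal level} if $\pi_a$
is optimal.

\section{Preliminaries}\label{sec:pre}

Write $(g_1*g_2)(x)=\int_0^xg_1(x-y)g_2(y)\,dy$ and put
\[
k(x):=q+\lambda\bF(x),\qquad
\Gamma(x):=\gamma(x)-\lambda\int_0^x\bF(y)\,dy+\lambda\omega(x).
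\]
Thus $\Gamma\le\gamma$. Let $g$ be continuous and let $\cC$ be a finite union of intervals
$[c,a)$, $a\le\infty$. The Volterra equation $Z=g+k*(\I_\cC Z/p)$ has a nonnegative, locally
bounded kernel. Its Neumann series gives a unique continuous solution, with the following
properties.
\begin{itemize}
\item[(V1)] On $[0,B]$, $Z$ is determined by the data on $[0,B]$. It depends continuously,
in the uniform norm, on $g$, $p$ and the endpoints of $\cC$.
\item[(V2)] If $0\le A\le B$, $Z\ge0$ on $[0,A)$ and $g\ge0$ on $[A,B]$, then $Z\ge g$ on
$[A,B]$.
\end{itemize}

Given $\cC$ and $\beta\in\mathbb R$, define $Z$, $z$ and $m$ on $[0,\infty)$ by
\begin{equation}\label{volterra}
Z=\beta k+k*z-\Gamma,\qquad z=\I_\cC Z/p,\qquad m(x)=\beta+x+\int_0^xz(y)\,dy,
\end{equation}
and set $m=w$ on $(-\infty,0)$. Let
$\cA m(x)=p(x)m'(x)+\lambda\int_0^\infty(m(x-y)-m(x))f(y)\,dy$, where $m'=1+z$ is the right
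derivative. Integration by parts gives $f*m=m-\beta\bF-\bF*m'$, and hence
\begin{equation}\label{generator}
(\cA-q)m=pz-Z\qquad\text{on }[0,\infty).
\end{equation}
The next lemma is the usual HJB verification argument in this notation. For one barrier it
corresponds to \cite[Thms.~4.1--4.3]{MP}. We prove it in Section \ref{sec:ver}, since our
assumptions are different.

\begin{lemma}\label{lem:ver}
Let $\pi$ be a band strategy with no-payment set $\cC$, and suppose that the solution of
\eqref{volterra} satisfies $Z(a_j)=0$ for all $j$. Then $v_\pi=m$, and $\pi$ is optimal if
and only if $Z\ge0$. In that case every optimal band strategy pays a lump sum at each
$x\notin\cC$ with $Z(x)>0$.
\end{lemma}

Let $U$ and $V$ solve $U=k+k*(U/p)$ and $V=\Gamma+k*(V/p)$. Then $U\ge q$, and we put
$h:=V/U$. For $\cC=[0,\infty)$ the solution of \eqref{volterra} is $Z=U(\beta-h)$. By (V1)
and Lemma \ref{lem:ver}, the barrier strategy $\pi_a$ therefore corresponds to
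$\beta=h(a)$ and
\begin{equation}\label{barrier}
z_a=\I_{[0,a)}\frac{U}{p}\,\big(h(a)-h\big),\qquad Z_a=h(a)k+k*z_a-\Gamma,\qquad
v_a(x)=h(a)+x+\int_0^xz_a(y)\,dy .
\end{equation}
In particular $h(a)=v_a(0)$ and $h(0)=\Gamma(0)/(q+\lambda)$. Up to an additive constant,
$h$ is the function $H_q'$ of \cite{MP}.

If $h(a)=\max_{[0,a]}h$, then $z_a\ge0$, and $Z_a(a)=0$ yields
\begin{equation}\label{record}
\Gamma(a)\ge h(a)k(a)\ge h(0)k(a)\ge-|\Gamma(0)| .
\end{equation}
By \eqref{growth} such points $a$ form a compact set. The largest of them, denoted by
$a^*$, is the largest global maximizer of $h$. Every optimal level $b$ maximizes $h$, so it
satisfies \eqref{record} and $z_b\le z_{a^*}$. Hence, if some barrier strategy is optimal,
so is $\pi_{a^*}$.

Finally, we use concavity with respect to a scale, a notion familiar from optimal stopping
\cite{DK}. For $S$ continuous and strictly monotone, $g$ is \emph{$S$-concave} on an
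interval $I$ if $g\circ S^{-1}$ is concave on $S(I)$, and \emph{$S$-convex} if $-g$ is
$S$-concave. If $S(x)=\int_0^x\ell(y)\,dy$ with $\ell$ positive and nonincreasing, a locally
absolutely continuous $g$ is $S$-concave exactly when $g'/\ell$ is nonincreasing. We shall
also use the \emph{supporting line criterion}: a continuous $g$ is $S$-concave on $I$ if
every interior point of $I$ maximizes $g+\kappa S$ over $I$ for some $\kappa\in\mathbb R$.

\section{Main Results}\label{sec:main}

We start with a bound on the number of barriers. It involves the explicit function
\[
\Psi:=\Gamma-\lambda h(0)\bF=\Gamma-\frac{\lambda\Gamma(0)}{q+\lambda}\,\bF .
\]

\begin{theorem}\label{thm:bands}
Let $\ell$ be positive and nonincreasing on $(0,\infty)$, with
$S(x):=\int_0^x\ell(y)\,dy<\infty$, and assume that
\begin{equation}\label{scale}
x\mapsto f(x-y)/\ell(x)\ \text{ is nonincreasing on $(y,\infty)$ for every $y\ge0$.}
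\end{equation}
Let $a^*=t_0<t_1<\dots<t_n=\infty$, and suppose that $\Psi$ is $S$-concave on each
$[t_{i-1},t_i)$. Then a band strategy with at most $n$ barriers, the lowest of which is
$a^*$, is optimal. In particular, $\pi_{a^*}$ is optimal if $n=1$.
\end{theorem}

\begin{corollary}\label{cor}
Consider one of the following cases:
\begin{itemize}
\item[(A)] $f$ is log-convex, $w\in\cW$, and $\rho:=(q-p')/f$;
\item[(B)] $\bF$ is log-convex, $w(y)=\theta y-P$ with constants $\theta,P\ge0$ such that
$\lambda\theta\E C_1\le p(0)+qP$, and $\rho:=(q-p')/\bF$;
\item[(C)] $f$ is nonincreasing, $w$ is constant, and $\rho:=\lambda\bF-p'$.
\end{itemize}
If $(a^*,\infty)$ can be divided into $n$ intervals on each of which $\rho$ is
nondecreasing, then a band strategy with at most $n$ barriers is optimal.
\end{corollary}

The hypothesis may of course be checked on $(0,\infty)$, without knowing $a^*$. In case (B)
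it holds if $p'\le q$ and $p$ is concave on each of the $n$ intervals. The bound cannot be
lowered.

\begin{theorem}\label{thm:sharp}
Let $\bF$ be log-convex with $f(0+)<\infty$, and let $w=0$. For all $\lambda>0$ and $n\ge1$
there is a piecewise linear premium function with $0\le p'\le q$, concave on each of $n$
intervals covering $[0,\infty)$, for which every optimal band strategy has at least $n$
barriers.
\end{theorem}

We turn to necessary and sufficient conditions for a single barrier, first with $\lambda$
fixed. A subscript $P$ refers to the problem with penalty $w-P$. Thus $h_P=h-P\zeta$, where
$\zeta(a)$ is the expectation of $e^{-qT}$ under $\pi_a$ from zero initial surplus.

\begin{theorem}\label{thm:fixed}
Let $F$ be strictly increasing, and fix $\lambda$, $p$ and $w$. Then $\zeta$ is continuous
and strictly decreasing, and the following are equivalent:
\begin{itemize}
\item[(a)] for every $P\ge0$, a barrier strategy is optimal for the penalty $w-P$;
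\item[(b)] $h$ is $\zeta$-concave on $[a^*,\infty)$;
\item[(c)] for every $P\ge0$, $h_P$ is nonincreasing on $[a_P^*,\infty)$.
\end{itemize}
If $f(x)=\mu e^{-\mu x}$, they are also equivalent to
\begin{itemize}
\item[(d)] $e^{\mu x}(q-p'(x))$ is nondecreasing on $(a^*,\infty)$.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(a) is the sufficient condition of \cite[Thm.~4.4]{MP},
which goes back to \cite{Loe}. The theorem shows that this condition becomes necessary
once optimality has to survive an increase of the fixed cost of ruin. When $\lambda$ varies
too, the criterion is explicit for every log-convex density.

\begin{theorem}\label{thm:premium}
Let $f$ be log-convex and $p'\le q$. The following are equivalent:
\begin{itemize}
\item[(a)] $(q-p')/f$ is nondecreasing on $(0,\infty)$, that is, $p(x)-qx$ is a concave
function of $F(x)$;
\item[(b)] a barrier strategy is optimal for every $\lambda>0$ and every $w\in\cW$;
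\item[(c)] a barrier strategy is optimal for every constant penalty and every $\lambda$ in
some sequence tending to zero.
\end{itemize}
The implication (a)$\Rightarrow$(b) does not need $p'\le q$.
\end{theorem}

The last theorem replaces \cite[Thm.~4.5]{MP}. Let $\cP$ be the class of concave premium
functions with $p'\le q$.

\begin{theorem}\label{thm:classes}
If $p\in\cP$ and $\bF$ is log-convex, then $\pi_{a^*}$ is optimal for every $\lambda>0$ and
every affine $w\in\cW$. Moreover:
\begin{itemize}
\item[(i)] Fix $p$. A barrier strategy is optimal for all $\lambda>0$, all constant
penalties and all claim laws with log-convex tail if and only if $p\in\cP$.
\item[(ii)] Fix $F$ and $w=0$. A barrier strategy is optimal for all $\lambda>0$ and all
$p\in\cP$ if and only if $\bF$ is log-convex.
\item[(iii)] Fix $F$. A barrier strategy is optimal for all $\lambda>0$, all $p\in\cP$ and
all $w\in\cW$ if and only if $f$ is log-convex.
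\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Linear and Tiered Premiums}

Let $p(x)=c+\epsilon x$ with $c>0$ and $0\le\epsilon<q$. By Theorem \ref{thm:classes}, a
barrier is optimal for every $w\in\cW$ and every log-convex density. This covers, given a
finite mean, Pareto claims, mixtures of exponentials, and gamma and Weibull claims with
shape at most one.

Suppose next that the interest rate on the marginal unit of surplus changes at finitely
many thresholds and stays in $[0,q)$. For the same claims and penalties, Corollary
\ref{cor}(A) gives an optimal strategy with at most $r+1$ barriers, where $r$ is the number
of thresholds at which the rate goes up.

\subsection{Rational Premium}

The premium $p(x)=c+1/(1+x)$ of \cite[Sect.~5.2]{MP} is strictly convex. For exponential
claims, the derivative of $e^{\mu x}(q-p'(x))$ has the sign of
\[
\mu q(1+x)^3+\mu(1+x)-2 .
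\]
By Theorem \ref{thm:premium}, a barrier is optimal for all $\lambda$ and all $w\in\cW$ if
and only if $\mu(1+q)\ge2$. For given $\lambda$ and $w$, Theorem \ref{thm:fixed} shows that
$\pi_{a^*}$ is optimal as soon as $a^*\ge2/\mu-1$.

For the Pareto density $f(x)=\alpha(1+x)^{-\alpha-1}$ with $\alpha>1$, the function
$\alpha(q-p')/f=q(1+x)^{\alpha+1}+(1+x)^{\alpha-1}$ is increasing. A barrier is then optimal
for all $c,q,\lambda>0$ and $w\in\cW$.

\subsection{A Concave Premium without an Optimal Barrier}\label{sec:counter}

Theorem 4.5 of \cite{MP} asserts that a barrier is optimal if $f$ is convex and $p$ is
concave. Theorem 4.6 asserts the same if $w=0$, $f$ is decreasing and $p'\le q+\lambda$.
Both sets of hypotheses hold for
\[
q=\lambda=1,\qquad f(x)=e^{-x},\qquad w=0,\qquad p(x)=1+\tfrac54\min\{x,\tfrac53\},
\]
where $p$ is bounded and nondecreasing with $p(\infty)>\lambda\E C_1$. We show that no
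barrier is optimal.

Here $h(0)=1/2$. The function $Z_0=k/2-\Gamma$ equals the concave function
$(1-e^{-x})/2-x/4$ on $[0,5/3]$ and increases afterwards. It is positive on $(0,1]$. From
$e<3$ and $5<e^{5/3}<6$ we get
\[
\int_0^1Z_0(x)\,dx=\frac1{2e}-\frac18>\frac1{24},\qquad
\min Z_0=\frac1{12}-\frac{e^{-5/3}}2\in\Big(-\frac1{60},0\Big).
\]
By Lemma \ref{lem:ver}, $\pi_0$ is not optimal. The function $Y:=U(h(0)-h)$ solves
$Y=Z_0+k*(Y/p)$, so $Y\ge Z_0>0$ on $(0,1]$ by (V2). We have $k\ge1$, and $p\le9/4$ on
$[0,1]$. At a first zero $x>1$ of $Y$ we would therefore have
\[
0=Y(x)>-\frac1{60}+\frac49\cdot\frac1{24}>0 .
\]
Hence $h(a)<h(0)$ for all $a>0$, and no positive level is optimal either. The proofs of the
two assertions in \cite{MP} discard a boundary term containing $f(0)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:ver}}\label{sec:ver}

The function $z$ is bounded and right-continuous. The change of variables formula for paths
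of finite variation in $[0,\infty)$ holds for $m$, with $m'$ the right derivative. To see
this, apply it to the $C^1$ functions $\varepsilon^{-1}\int_0^\varepsilon m(\cdot+s)\,ds$ and
let $\varepsilon\downarrow0$ by dominated convergence.

Take any strategy and put $\sigma=t\wedge T$. Since $p(x)\le qx+\max\gamma$, the surplus is
bounded on $[0,\sigma)$ by a constant depending only on $x$ and $t$. As $\omega$ is locally
bounded, the compensated sum of the jumps of $e^{-qs}m(X_s)$ caused by claims is a
martingale. With \eqref{generator} we obtain
\begin{align}
m(x)=\E_x\Big[&e^{-q\sigma}m(X_\sigma)+\int_0^\sigma e^{-qs}(Z-pz)(X_s)\,ds\notag\\
&+\int_0^\sigma e^{-qs}m'(X_s)\,dL^c_s
+\sum_{0\le s\le\sigma}e^{-qs}\big(m(X_s+\Delta L_s)-m(X_s)\big)\Big],\label{dynkin}
\end{align}
where $L^c$ is the continuous part of $L$.

Under $\pi$ the surplus stays until ruin in the bounded set $\cC\cup\{a_1,\dots,a_n\}$, on
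which $Z=pz$. Dividends are paid only where $m'=1$, so the second line of \eqref{dynkin}
equals the discounted dividends. Letting $t\to\infty$ gives $m=v_\pi$.

Suppose that $Z\ge0$. Then $m'\ge1$, $m\ge\beta$ and $Z-pz\ge0$ on $[0,\infty)$. For any
strategy $\tilde\pi$, \eqref{dynkin} and monotone convergence give
\[
m(x)\ge v_{\tilde\pi}(x)+\E_x\int_0^Te^{-qs}(Z-pz)(X_s)\,ds .
\]
So $\pi$ is optimal. If $x\notin\cC$ and $Z(x)>0$, then $Z-pz>0$ on some $[x,x+\delta)$. A band
strategy that pays no lump sum at $x$ spends a positive time in this interval, and hence is
not optimal.

Conversely, suppose that $\pi$ is optimal. Starting from $x$, pay out the premium until the
first claim and follow $\pi$ afterwards. By \eqref{generator}, this strategy has value
\[
\frac1{q+\lambda}\Big(p(x)+\lambda\int_0^\infty m(x-y)f(y)\,dy\Big)
=m(x)-\frac{Z(x)}{q+\lambda}.
\]
Therefore $Z(x)\ge0$.\qed

\subsection{Proofs of the Bounds on the Number of Barriers}

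\begin{proof}[Proof of Theorem \ref{thm:bands}]
We build the bands from the bottom up, as in the algorithms of Schmidli \cite{Sch} and Avram
et al.\ \cite{APP}. The point is that each step passes at least one of the levels $t_i$.

Fix $\beta=h(a^*)$. Suppose that $0=c_1\le a_1<\dots<c_j\le a_j$ have been chosen, and put
$\cC_j=\bigcup_{r\le j}[c_r,a_r)$. Let $Y$ be the solution $Z$ of \eqref{volterra} for
$\cC_j$. For $c\ge a_j$, let $Y^c$ be the solution for $\cC_j\cup[c,\infty)$. Then $Y^c=Y$ on
$[0,c]$, and
\begin{equation}\label{Yc}
Y^c=Y+k*\big(\I_{[c,\infty)}Y^c/p\big).
\end{equation}
The induction hypothesis is:
\begin{center}
$Y^{a_j}\ge0$, it vanishes at $a_1,\dots,a_j$, its largest zero is $a_j$, and
$a_j\ge t_{j-1}$.
\end{center}
This holds for $j=1$ with $a_1=a^*$, because then $Y^{a_1}=U(h(a^*)-h)$. Let $i\ge j$ be the
index with $a_j\in[t_{i-1},t_i)$.

\emph{Step 1: $Y\ge0$ on $[0,t_i)$.} On $[0,a_j]$ we have $Y=Y^{a_j}\ge0$. For $x\ge a_j$,
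\[
Y(x)=q\beta+\lambda\big(\beta-h(0)\big)\bF(x)
+\int_{\cC_j}k(x-y)\frac{Y(y)}{p(y)}\,dy-\Psi(x).
\]
By \eqref{scale}, $\bF(\cdot-y)$ is $S$-convex on $[y,\infty)$ for each $y\ge0$. Since
$\beta\ge h(0)$, it follows that $Y$ is $S$-convex on $[a_j,t_i)$. As $Y(a_j)=0$, the quotient
$Y(x)/(S(x)-S(a_j))$ is nondecreasing on $(a_j,t_i)$.

The function $Y^{a_j}$ is continuous and vanishes at $a_j$. So \eqref{Yc} gives
$Y(x)=Y^{a_j}(x)+o(x-a_j)$ as $x\downarrow a_j$. Also
$S(x)-S(a_j)\ge\ell(a_j+1)(x-a_j)$ for $a_j\le x\le a_j+1$. Since $Y^{a_j}\ge0$, the quotient
has a nonnegative limit at $a_j$, which proves Step 1.

If $Y\ge0$ on $[0,\infty)$, the band strategy with $j\le n$ barriers is optimal by Lemma
\ref{lem:ver}, and we stop. By Step 1 this always happens when $i=n$.

\emph{Step 2: the next band.} Suppose that $Y(x_1)<0$ for some $x_1$, so that $i<n$. The set
\[
K:=\{c\ge a_j:\ Y^c\ge0\text{ on }[0,\infty)\}
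\]
contains $a_j$, is bounded above by $x_1$, and is closed by (V1). Let $c=\max K$ and
$d=\max\{c,t_i\}$. Choose $B>d$ with $\beta k-\Gamma>0$ on $[B,\infty)$. By (V2), any
$Y^{c'}$ that is nonnegative on $[0,B]$ is positive on $[B,\infty)$.

We claim that $Y^c$ has a zero in $[d,B]$. Otherwise, by (V1), $Y^{c'}>0$ on $[d,B]$ for some
$c'>c$. Moreover $Y\ge0$ on $[0,d]$, by Step 1 and because $Y=Y^c$ on $[0,c]$. Applying (V2)
to \eqref{Yc} gives $Y^{c'}\ge0$ on $[0,d]$. Thus $c'\in K$, a contradiction.

Since $Y^{a_j}$ has no zero beyond $a_j$, the claim implies $c>a_j$. Put $c_{j+1}=c$ and let
$a_{j+1}$ be the largest zero of $Y^c$. Then $a_{j+1}\ge d\ge\max\{c_{j+1},t_j\}$, and
$\cC_{j+1}\cup[a_{j+1},\infty)=\cC_j\cup[c,\infty)$. So the induction hypothesis holds for
$j+1$, and the construction stops at some $j\le n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(A) Take $\ell=f$, so that $S=F$. A log-convex density is nonincreasing, and $f(x+s)/f(x)$ is
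nondecreasing in $x$ for each $s\ge0$. This gives \eqref{scale} and shows that
$\bF(\cdot+s)$ is $F$-concave. By \eqref{omega},
\[
\Psi(x)=\gamma(x)-\lambda\E C_1-\lambda\big(h(0)+P\big)\bF(x)
+\lambda\int_0^\infty(1-\theta(s))\bF(x+s)\,ds .
\]
As $\bF$ is affine in $F$, the function $\Psi$ is $F$-concave on every interval on which
$\gamma$ is.

(B) Take $\ell=\bF$. The hazard rate $f/\bF$ is nonincreasing, so both factors in
\[
\frac{f(x-y)}{\bF(x)}=\frac{f(x-y)}{\bF(x-y)}\cdot\frac{\bF(x-y)}{\bF(x)}
\]
are nonincreasing in $x$. This gives \eqref{scale}. For $w(y)=\theta y-P$ we have
\begin{equation}\label{affine}
\Psi(x)=\gamma(x)-\lambda(1-\theta)\int_0^x\bF(y)\,dy-\lambda\theta\E C_1-\lambda\eta\bF(x),
\qquad\eta:=\frac{p(0)+qP-\lambda\theta\E C_1}{q+\lambda}.
\end{equation}
Since $\eta\ge0$ and $\bF$ is $S$-convex, $\Psi$ is $S$-concave on every interval on which
$\gamma$ is.

(C) Take $\ell=1$. By \eqref{affine} with $\theta=0$, we have $\Psi'=-q-\rho+\lambda\eta f$ with
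$\eta>0$, which is nonincreasing wherever $\rho$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We construct $p$, $\cC$ and the solution of \eqref{volterra} together from left to right, as
(V1) allows. Define $\beta>0$ by $\lambda\beta f(0+)=\lambda+q/2$, and put
$p(0)=(q+\lambda)\beta$ and $c_1=a_1=0$. Then $Z(0)=0$. Differentiating \eqref{volterra}
gives, almost everywhere,
\[
Z'=q-p'+(q+\lambda)z-J,\qquad J:=\lambda(\beta f+f*z-\bF).
\]
There is $\delta>0$ such that $q/4\le J(x)\le3q/4$ whenever $0<x\le\delta$ and $0\le z\le1$ on
$[0,x]$. Fix $0<\varepsilon<\min\{\beta/8,\delta/(7n)\}$.

Suppose that $j<n$, $a_j\le7(j-1)\varepsilon$, $Z(a_j)=0$, and $0\le z\le1$ on $[0,a_j)$. Put
$c_{j+1}=a_j+\varepsilon$, and take $p'=0$ and $z=0$ on $[a_j,c_{j+1})$. There
$q/4\le Z'\le3q/4$, so $0<Z(c_{j+1})\le3q\varepsilon/4<q\beta/8$. From $c_{j+1}$ on, take
$p'=q$ and $z=Z/p$. As long as $0\le Z\le q\beta/8$, we have $0\le z\le1$ and
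\[
Z'\le Z/\beta-q/4\le-q/8 .
\]
Hence $Z$ decreases to zero at a point $a_{j+1}\in(c_{j+1},c_{j+1}+6\varepsilon]$, and the
step can be repeated.

On $[a_n,\infty)$ take $p'=0$ and $z=0$. There $Z$ is $S$-convex for $\ell=\bF$, as in the two
preceding proofs, and $Z'\ge q/4$ on $(a_n,\delta)$. So $Z>0$ on $(a_n,\infty)$.

The resulting $p$ is concave on each $[c_j,c_{j+1})$, and the resulting band strategy is
optimal by Lemma \ref{lem:ver}. By the same lemma, any optimal band strategy pays lump sums
on all $n$ intervals $(a_j,c_{j+1})$. It pays none on the nonempty intervals $(c_j,a_j)$,
$2\le j\le n$, which separate them, because $v'>1$ there. Its lump sum region thus has at
least $n$ components, so it has at least $n$ barriers.
\end{proof}

\subsection{On the Set of Optimal Levels}

The first lemma says that an optimal barrier cannot jump.

\begin{lemma}\label{lem:jump}
Fix $\lambda$ and $F$. Given two premium functions and two penalties, let
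$(p_t,w_t)=(1-t)(p_0,w_0)+t(p_1,w_1)$. If the set $O_t$ of optimal levels is nonempty for
every $t\in[0,1]$, then $\bigcup_tO_t$ is an interval.
\end{lemma}

\begin{proof}
Each $O_t$ is an interval. Indeed, if $b<b'$ belong to $O_t$, then $v_b=v_{b'}$, so
$z_{b'}=0$ on $(b,b')$. By \eqref{barrier}, $h$ is constant on $[b,b']$ and $v_a=v_b$ for all
$a\in[b,b']$.

By Lemma \ref{lem:ver}, $a\in O_t$ means that $Z_a(x)\ge0$ for all $x$. By (V1) and
\eqref{barrier}, $Z_a(x)$ is continuous in $(t,a)$. So $\{(t,a):a\in O_t\}$ is closed, and it
is bounded by \eqref{record}. If $b$ lies in no $O_t$, the sets of those $t$ for which $O_t$
meets $[0,b]$, respectively $[b,\infty)$, are therefore closed, disjoint and cover $[0,1]$.
One of them must be empty.
\end{proof}

The second lemma says that an optimal level nearly maximizes an explicit function.

\begin{lemma}\label{lem:max}
Let $a$ be an optimal level, $\Phi:=\Gamma-\lambda h(a)\bF$ and $\tau:=\int_0^a dy/p(y)$. Then
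$\Phi(x)\le\Phi(a)$ for $x\ge a$. If $\lambda\tau\le1/2$, then
\begin{equation}\label{nearmax}
\Phi(x)\le\Phi(a)+2\lambda\tau\osc_{[0,a]}\Phi\qquad\text{for all }x\ge0,
\end{equation}
where $\osc$ denotes the maximum minus the minimum.
\end{lemma}

\begin{proof}
We have $Z_a=qh(a)+k*z_a-\Phi$ and $Z_a(a)=0$. By Lemma \ref{lem:ver}, $z_a\ge0$ and
\[
0\le Z_a(x)=\Phi(a)-\Phi(x)+\big[(k*z_a)(x)-(k*z_a)(a)\big].
\]
For $x\ge a$ the bracket is nonpositive, because $k$ is nonincreasing. For every $x$ it is at
most $\lambda I$, where $I=\int_0^az_a(y)\,dy$, because $q\le k\le q+\lambda$. Consequently
$I=\int_0^aZ_a(y)/p(y)\,dy\le\tau(\osc_{[0,a]}\Phi+\lambda I)$. Thus
$I\le2\tau\osc_{[0,a]}\Phi$, and \eqref{nearmax} follows.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $F$ be strictly increasing, and suppose that a barrier strategy is optimal for the
penalty $w-P$ for every $P\ge0$. Then each $b\ge a^*$ is an optimal level for some $P\ge0$.
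For this $P$, the function in Lemma \ref{lem:max} is $\Phi=\Gamma-\kappa\bF$, where $\Gamma$
refers to $w$ and
\begin{equation}\label{kappa}
\frac{\lambda(\Gamma(0)+qP)}{q+\lambda}\le\kappa\le\frac{\max\Gamma-\Gamma(b+1)}{F(b+1)-F(b)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a\le b$ be an optimal level for $w-P$. Since $\Gamma_P=\Gamma-\lambda P\bF$, we have
$\Phi=\Gamma-\kappa\bF$ with $\kappa=\lambda(h_P(a)+P)$. The lower bound in \eqref{kappa}
follows from $h_P(a)\ge h_P(0)$, and the upper bound from $\Phi(b+1)\le\Phi(a)$. For large $P$
the two bounds are incompatible, so all optimal levels then exceed $b$. For $P=0$ the level
$a^*\le b$ is optimal. Lemma \ref{lem:jump} completes the proof.
\end{proof}

\subsection{Proofs of the Necessary and Sufficient Conditions}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The function $\zeta=h-h_1$ is continuous. If $a<a'$, the surplus under $\pi_{a'}$ dominates
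the surplus under $\pi_a$ along every path, so its ruin occurs no earlier. With positive
probability the first claim arrives after $a'$ has been reached and has size in $(a,a')$.
Hence $\zeta(a')<\zeta(a)$. It follows that $h_P(a)\le h_P(a^*)$ for $a\le a^*$, and so
$a^*_P\ge a^*$.

(a)$\Rightarrow$(b). By Lemma \ref{lem:sweep}, every $b\ge a^*$ maximizes $h-P\zeta$ for some
$P$. The supporting line criterion applies.

(b)$\Rightarrow$(c). The function $h_P$ is $\zeta$-concave on $[a_P^*,\infty)$ and is maximal
at the left endpoint.

(c)$\Rightarrow$(a). We drop the subscript $P$. For $x>a^*$, \eqref{barrier} and (c) give
$z_{a^*}\ge z_x$ on $[0,x)$. Hence
\[
Z_{a^*}(x)=Z_{a^*}(x)-Z_x(x)=\big(h(a^*)-h(x)\big)k(x)+\big(k*(z_{a^*}-z_x)\big)(x)\ge0 .
\]
On $[0,a^*]$ we have $Z_{a^*}=U(h(a^*)-h)\ge0$. So Lemma \ref{lem:ver} applies.

Now let the claims be exponential. Then $\omega=\omega(0)\bF$ and $\int_0^x\bF(y)\,dy=F(x)/\mu$,
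so $\Gamma_P-\gamma$ and $\Psi_P-\gamma$ are affine in $F$. Condition (d) says that $\gamma$ is
$F$-concave on $[a^*,\infty)$. As $a_P^*\ge a^*$, it implies (a) by Theorem \ref{thm:bands}
with $\ell=f$ and $n=1$.

Conversely, assume (a) and let $b\ge a^*$. By Lemma \ref{lem:sweep}, $b$ is optimal for some
$P$. With $z_b$ and $Z_b$ taken for this $P$, put
\[
Y(x):=h_P(b)k(x)+\int_0^b\big(q+\lambda e^{-\mu(x-y)}\big)z_b(y)\,dy-\Gamma_P(x),\qquad x\ge0 .
\]
Since $z_b\ge0$, we have $Y\ge Z_b\ge0$, and $Y(b)=Z_b(b)=0$. As $Y+\gamma$ is affine in $F$,
the point $b$ maximizes $\gamma+\kappa F$ for some $\kappa$. This proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:premium}]
Corollary \ref{cor}(A) with $n=1$ gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear.
Assume (c) and fix $b>0$. By the supporting line criterion, it suffices to find $\kappa$ such
that $b$ maximizes $\gamma+\kappa F$. The function $\gamma$ is nonincreasing, so $\kappa=0$
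works if $\gamma(b)=\gamma(0)$. Suppose that $\gamma(b)<\gamma(0)$. Take $w=0$ and let
$\lambda\to0$ along the given sequence. Note that $|\Gamma-\gamma|\le\lambda\E C_1$.

Since $h(0)>0$, \eqref{record} gives $\gamma(a^*)\ge qh(a^*)>0$. So $a^*$ and $h(a^*)$ are
bounded uniformly in $\lambda$. Inequality \eqref{nearmax} with $a=a^*$ and $x=0$ now gives
$\gamma(0)\le\gamma(a^*)+O(\lambda)$. Hence $a^*<b$ for small $\lambda$.

By Lemma \ref{lem:sweep}, $b$ is then an optimal level for some constant penalty, with
$\Phi=\Gamma-\kappa_\lambda\bF$. By \eqref{kappa}, the numbers $\kappa_\lambda$ are positive and
bounded. Along a subsequence $\kappa_\lambda\to\kappa$, and so $\Phi\to\gamma-\kappa\bF$
uniformly. In \eqref{nearmax} with $a=b$, the number $\tau$ does not depend on $\lambda$.
Passing to the limit shows that $b$ maximizes $\gamma+\kappa F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
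\emph{Sufficiency.} For $p\in\cP$, the function $q-p'$ is nonnegative and nondecreasing. So
Corollary \ref{cor}(A) with $n=1$ gives the ``if'' part of (iii). Let $\bF$ be log-convex and
$w(y)=\theta y-P$ with $0\le\theta\le1$. If $\eta\ge0$ in \eqref{affine}, Corollary
\ref{cor}(B) applies with $n=1$. If $\eta<0$, then $\Psi$ is nonincreasing by \eqref{affine}.
In that case $Z_0=\Psi(0)-\Psi\ge0$, so $\pi_0$ is optimal, and hence so is $\pi_{a^*}$. This
proves the first assertion and the ``if'' parts of (i) and (ii).

\emph{Necessity in (i).} Take exponential claims of rate $\mu$ and $w=0$. By Theorem
\ref{thm:fixed}, $e^{\mu x}(q-p'(x))$ is nondecreasing on $(a^*,\infty)$. By \eqref{record},
$\Gamma(a^*)>0$, so $\lambda\int_0^{a^*}\bF(y)\,dy\le\max\gamma$ and $a^*\to0$ as
$\lambda\to\infty$. Thus $q-p'$ has a right-continuous version $r$ such that
\[
r(x)\le e^{\mu(y-x)}r(y)\qquad\text{for all }0<x<y,\ \mu>0 .
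\]
Letting $\mu\to0$ shows that $r$ is nondecreasing, and letting $\mu\to\infty$ shows that
$r\ge0$. So $p\in\cP$.

\emph{A common step for (ii) and (iii).} Let $x_F:=\sup\{x:F(x)<1\}$. Fix $w\in\cW$ with
$P=0$, and suppose that a barrier strategy is optimal for this $w$, all $\lambda>0$ and all
$p\in\cP$. The function
\[
D(x):=\int_0^x\bF(y)\,dy-\omega(x)=\E C_1-\int_0^\infty(1-\theta(s))\bF(x+s)\,ds
\]
is nondecreasing, with values in $[0,\E C_1]$. Assume that it is strictly increasing on
$[0,x_F)$. We claim that $F$ is $D$-concave on $[0,x_F)$.

Fix $b\in(0,x_F)$ and $M>b$ with $F(M)>F(b)$. Consider the premium functions
\[
p(x)=c+q\min\{x,M\},\qquad c\ge c_0:=\lambda\big(D(0)+D(b)\big)/2>0 .
\]
They belong to $\cP$. We have $\Gamma\le c-\lambda D$, with equality on $[0,M]$, and
$h(0)=(c-\lambda D(0))/(q+\lambda)>0$. Let $a$ be an optimal level. By \eqref{record},
$\lambda D(a)<c$, so $a<b$ when $c=c_0$. On $[0,M]$ the function of Lemma \ref{lem:max} is
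$\Phi=c-\lambda(D+h(a)\bF)$. If $a\le b$, then $\Phi(M)\le\Phi(a)$ gives
\begin{equation}\label{betabound}
0<\frac{c-\lambda D(0)}{q+\lambda}\le h(a)\le\frac{\E C_1}{F(M)-F(b)} .
\end{equation}
So $a>b$ when $c$ is large. By Lemma \ref{lem:jump}, for every $\lambda$ there is $c\ge c_0$
for which $b$ is an optimal level, and $h(b)$ then satisfies \eqref{betabound}.

Let $\lambda\to0$ along a sequence for which $h(b)$ converges to some $\beta$. Since $c_0$ is
a positive multiple of $\lambda$,
\[
\lambda\tau=\frac\lambda q\log\Big(1+\frac{qb}{c}\Big)
\le\frac\lambda q\log\Big(1+\frac{qb}{c_0}\Big)\longrightarrow0 .
\]
Dividing \eqref{nearmax} by $\lambda$ and passing to the limit, we find
\[
D(x)-D(b)\ge\beta\big(F(x)-F(b)\big),\qquad0\le x\le M .
\]
By \eqref{betabound}, $\beta$ stays bounded as $M\to\infty$. So for some $\beta\ge0$ this
inequality holds for all $x\ge0$. The choice $x=0$ shows that $\beta>0$. Thus $b$ maximizes
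$F-D/\beta$, and the claim follows from the supporting line criterion.

If in addition $D$ is $C^1$ with $D'>0$ on $(0,x_F)$, the claim shows that $F$ has a finite
right derivative there. Taking this derivative as $f$, we conclude that
\begin{equation}\label{ratio}
f/D'\ \text{ is nonincreasing on }(0,x_F).
\end{equation}

\emph{Necessity in (ii).} For $w=0$ we have $D'=\bF$. By \eqref{ratio}, the hazard rate is
nonincreasing on $(0,x_F)$. Its integral over $(b,x_F)$ is infinite for each $b\in(0,x_F)$.
Hence $x_F=\infty$, the hazard rate is positive, and $\bF$ is log-convex.

\emph{Necessity in (iii).} Since $0\in\cW$, the previous paragraph applies. So $x_F=\infty$,
and the right derivative $f$ is positive and nonincreasing. For $s,\delta>0$ take
$\theta=1-\I_{[s,s+\delta]}$. Then $D'(x)=F(x+s+\delta)-F(x+s)>0$, and $D'/(\delta f)$ is
nondecreasing by \eqref{ratio}. Letting $\delta\downarrow0$ shows that $f(x+s)/f(x)$ is
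nondecreasing in $x$. In particular $f(x+s)^2\le f(x)f(x+2s)$. The function $\log f$ is thus
midpoint convex and monotone, and therefore convex.
\end{proof}

\section{Conclusions}\label{sec:concl}

For log-convex claim densities and $p'\le q$, optimality of a barrier for all intensities and
all penalties in $\cW$ is equivalent to concavity of $p(x)-qx$ in the scale $F(x)$. Piecewise
concavity in that scale bounds the number of barriers.

Several questions remain. For a fixed intensity, we have made the criterion of Theorem
\ref{thm:fixed} explicit only for exponential claims. Condition \eqref{scale} forces $f$ to be
nonincreasing, so Theorem \ref{thm:bands} does not cover, for example, Erlang claims of order
two or more. Transaction costs and diffusion perturbations have not been considered.

\begin{thebibliography}{99}

\bibitem{dF} De Finetti, B.: Su un'impostazione alternativa della teoria collettiva del
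rischio. Trans. XV Intern. Congress Act. 2, 433--443 (1957)

\bibitem{AM} Azcue, P., Muler, N.: Optimal reinsurance and dividend distribution policies in
the Cram\'er-Lundberg model. Math. Finance 15, 261--308 (2005)

\bibitem{Loe} Loeffen, R.L.: On optimality of the barrier strategy in de Finetti's dividend
problem for spectrally negative L\'evy processes. Ann. Appl. Probab. 18, 1669--1680 (2008)

\bibitem{KRS} Kyprianou, A.E., Rivero, V., Song, R.: Convexity and smoothness of scale
functions and de Finetti's control problem. J. Theoret. Probab. 23, 547--564 (2010)

\bibitem{LR} Loeffen, R.L., Renaud, J.-F.: De Finetti's optimal dividends problem with an
affine penalty function at ruin. Insurance Math. Econom. 46, 98--108 (2010)

\bibitem{APP} Avram, F., Palmowski, Z., Pistorius, M.R.: On Gerber-Shiu functions and optimal
dividend distribution for a L\'evy risk process in the presence of a penalty function. Ann.
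Appl. Probab. 25, 1868--1935 (2015)

\bibitem{MR} Mata, D., Renaud, J.-F.: Optimality of a barrier strategy in a spectrally
negative L\'evy model with a level-dependent intensity of bankruptcy. arXiv:2409.13849 (2024)

\bibitem{Miao} Miao, L.: When are dividend barriers optimal? A distributional
characterization in renewal risk models. arXiv:2611.00827 (2026)

\bibitem{Diff} Barrier strategies in discounted and ergodic singular control problems.
Preprint, arXiv:2612.36739 (2026)

\bibitem{AT} Albrecher, H., Thonhauser, S.: Optimal dividend strategies for a risk process
under force of interest. Insurance Math. Econom. 43, 134--149 (2008)

\bibitem{Zhu} Zhu, J.: Optimal dividend control for a generalized risk model with investment
incomes and debit interest. arXiv:1102.4132 (2011)

\bibitem{FVZZ} Feng, R., Volkmer, H.W., Zhang, S., Zhu, C.: Optimal dividend policies for
piecewise-deterministic compound Poisson risk models. Scand. Actuar. J. (2015). Numbering
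refers to arXiv:1106.2781

\bibitem{MP} Marciniak, E., Palmowski, Z.: On the optimal dividend problem for insurance risk
models with surplus-dependent premiums. J. Optim. Theory Appl. 168, 723--742 (2016).
Statements and numbering refer to arXiv:1604.06892v1

\bibitem{DK} Dayanik, S., Karatzas, I.: On the optimal stopping problem for one-dimensional
diffusions. Stochastic Process. Appl. 107, 173--212 (2003)

\bibitem{Sch} Schmidli, H.: Stochastic Control in Insurance. Springer, London (2008)

\end{thebibliography}

\end{document}
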